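# Control of the False Discovery Rate from Conditions on the Observed p-values Alone

Claude

*Autonomous unpublished manuscript*

*Controllo del False Discovery Rate con ipotesi sui soli p-value osservati*

**Abstract:** We study False Discovery Rate (FDR) control when dependence assumptions concern only the observed p-values, and the unobserved set of true nulls may be random. Levels are at most 1/4, and the number $m_1$ of false nulls is at most half the number $m$ of tests. For i.i.d. observed p-values with exactly uniform nulls, the worst-case FDR of the oracle plug-in method at level $q$ is $1-m_1^{-q}+o(1)$ as $m_1\to\infty$. No symmetric non-randomized method that retains the plug-in discoveries avoids the resulting logarithmic correction. Randomizing the level does avoid it, if only lists of at least $r$ discoveries are reported. Under α-mixing at rate $n^{-\gamma}$, $\gamma>3$, and for $r$ at most a small multiple of $m_1$, the optimal relative loss of level has order $\min\{1,[r(r/m)^{1/\gamma}]^{-1/4}\}$.

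**Riassunto:** Se l'insieme delle ipotesi nulle vere è aleatorio, l'indipendenza dei p-value osservati non garantisce che il metodo plug-in controlli il FDR. Nelle ipotesi sopra indicate si determinano il caso peggiore asintotico e l'ordine ottimale della perdita di livello per i metodi randomizzati.

**Keywords:** Multiple Hypothesis Testing, False Discovery Rate, α-mixing, Randomization

## 1. Introduction

The method of Benjamini and Hochberg (1995), BH for short, controls the FDR for independent tests. Benjamini and Yekutieli (2001) extended this to a form of positive dependence. They also showed that dividing the level by about $\log m$ is enough under any dependence, and Guo and Rao (2008) proved this sharp. The usual conditions that avoid the logarithm refer to the unobserved truth. Storey, Taylor and Siegmund (2004) require the null and non-null empirical distributions to converge separately. Wu (2008) assumes independence given the truth, and Su (2018) restricts the joint law of the nulls.

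Farcomeni (n.d.) proposed instead a mixing condition on the whole sequence of p-values; see also Farcomeni (2007). The attraction is that such a condition concerns only what is observed. In this paper we determine what conditions of this kind can guarantee.

For symmetric non-randomized methods they guarantee very little. Even exact independence of the observed p-values leaves the logarithmic correction in place, and we find its sharp constant. With one external random number, stability of the observed empirical distribution becomes sufficient in finite samples. Under Farcomeni's mixing condition we obtain the optimal order of the remaining loss, among all methods.

Several ideas have precedents. Chi (2007) described the critical behaviour of BH, and Gontscharuk and Finner (2013) gave a counterexample to asymptotic control under weak dependence. Inflation caused by a threshold that moves with the nulls appears in Dobriban (2026), Lei (2026) and Sun (2026), where the test statistics are visibly correlated. Xu and Ramdas (2023) randomize the Benjamini–Yekutieli method to gain power. Random thresholds as a source of stability come from Impagliazzo et al. (2022), and fixed-point obstructions to stability appear in Chase, Moran and Yehudayoff (2023).

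## 2. Background

We observe $p=(p_1,\dots,p_m)$. The label $H_i$ is 0 for a true null and 1 otherwise. A *model* is a joint law of $(p,H)$ such that $H$ has exactly $m_0$ zeros and $m_1$ ones, and every null p-value is uniform on $[0,1]$ conditionally on the whole vector $H$. We assume $0<a=m_1/m\le 1/2$, and all levels $q,\rho$ lie in $(0,1/4]$. Put

$$N(t)=\#\{i:p_i\le t\},\qquad V(t)=\#\{i:p_i\le t,\ H_i=0\},\qquad \Lambda(t)=E[N(t)].$$

A *method* is a measurable map from $p$ to a set of rejections. A *randomized* method may also use a seed independent of $(p,H)$. A method is *symmetric* if permuting the p-values permutes its rejections. We write $\Gamma$ for the proportion of nulls among the rejections, with $0/0=0$, so that $\mathrm{FDR}=E[\Gamma]$.

The oracle plug-in method at level $q$ (Genovese and Wasserman, 2004) rejects the p-values not exceeding

$$T_q=\max\{t\ge0:N(t)\ge m_0t/q\}.$$

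It makes $R_q=N(T_q)=m_0T_q/q$ rejections. BH at level $\rho$ is the case $q=(1-a)\rho$.

For an integer $r\ge1$, let $PI(q,r)$ make these rejections when $R_q\ge r$, and none otherwise. A method *covers* $PI(q,r)$ if it always rejects everything that $PI(q,r)$ rejects. This is our power requirement.

Independence and mixing refer to the marginal law of $p$ unless stated otherwise. In particular,

$$\alpha(n)=\sup|P(A\cap B)-P(A)P(B)|,$$

where the supremum is over $j$, $A\in\sigma(p_i,i\le j)$ and $B\in\sigma(p_i,i\ge j+n)$. Table 1 compares our first result with the known bounds.

**Table 1:** *Worst-case FDR of the plug-in method at level $q$*

| Assumption | FDR | Source |
|---|---|---|
| p-values independent given $H$ | $\le q$ | Benjamini and Hochberg (1995) |
| Nulls independent given $H$ | $\le q+q\log(1/q)$ | Su (2018) |
| Observed p-values independent | $1-m_1^{-q}+o(1)$ | Theorem 1 |
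| None | $\le q\sum_{k\le m}1/k$ | Benjamini and Yekutieli (2001) |

## 3. Failure of Non-randomized Methods Under Observed Independence

For a method $\mathcal P$, let $W(\mathcal P)$ be the supremum of its FDR over models in which $p_1,\dots,p_m$ are i.i.d.

**Theorem 1** *As $m_1/r\to\infty$, uniformly in the other parameters,*

$$W(PI(q,r))=1-(r/m_1)^q+o(1), \tag{1}$$

$$\inf_{\mathcal P}W(\mathcal P)=\min\{1-a,\ 1-(r/m_1)^q\}+o(1). \tag{2}$$

*The infimum is over all symmetric non-randomized methods covering $PI(q,r)$. Both statements also hold with "independent" in place of "i.i.d.".*

Hence such a method can keep the FDR below a fixed $\rho$ only if

$$q\le(1+o(1))\,\frac{-\log(1-\rho)}{\log(m_1/r)}.$$

Take $r=1$, $a$ fixed and $\rho=0.05$. Observed independence then improves on the assumption-free level $\rho/\log m$ by an asymptotic factor of only 1.026.

Note that (2) applies to every symmetric non-randomized plug-in method with an estimator $\widehat a\ge0$, because such a method covers BH. This includes Farcomeni's iterative estimator. At any fixed level, the worst-case FDR of these methods is at least $1-a-o(1)$.

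In our examples the p-values are dependent given $H$, and the dependence cancels exactly when $H$ is averaged out. The pairs $(p_i,H_i)$ are exchangeable, so we may also condition on $H$. This gives a fixed set of uniform nulls, with the same FDR, for which the sorted p-values have exactly the law of a sorted i.i.d. sample.

These models vary with $m$. The plug-in method can also fail along one sequence with one alternative distribution. In the next statement the labels satisfy only the conditions listed.

**Theorem 2** *For each $a\in(0,1/2]$ and $\rho\in(0,1/4]$ there are a continuous distribution $F$ and a sequence $(p_i,H_i)_{i\ge1}$ with the following properties. The $p_i$ are i.i.d., $P(H_i=1)=a$, and $m^{-1}\sum_{i\le m}H_i\to a$ almost surely. The law of $p_i$ is uniform given $H_i=0$, and is $F$ given $H_i=1$. The plug-in method at level $\rho$, with $(1-a)m$ in place of $m_0$, has $\limsup_m E[\Gamma]=1$.*

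Here $\alpha(n)=0$ for all $n\ge1$. Thus Theorem 1 of Farcomeni (n.d.), if read with random labels and arbitrary $F$, needs a further hypothesis.

## 4. Validity of a Randomized Plug-in Method Under Dependence

Fix $\delta\in(0,1/2]$. The *randomized plug-in method* draws $Q$ uniformly from $[(1-\delta)\rho,\rho]$ and applies $PI(Q,r)$. It covers $PI((1-\delta)\rho,r)$.

We measure the stability of the observed counts by

$$D_k=\sup_t\frac{|N(t)-\Lambda(t)|}{\max\{k,\Lambda(t)\}},\qquad d(k)=E[D_k],\qquad k>0.$$

These quantities do not involve the labels.

**Theorem 3** *In every model, the randomized plug-in method satisfies*

$$E[\Gamma]\le\rho\Big(1-\frac\delta2\Big)+\frac3\delta\Big\{d(r/2)+\int_{r/2}^\infty d(k)\frac{dk}k\Big\}.$$

The only property of the labels used is $E[V(t)]\le m_0t$. Conservative nulls are therefore allowed. If $m_0$ is unknown, it can be replaced by $m$, which gives a randomized BH method.

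Fix $C>0$ and $\gamma>3$, and let $\mathcal M_\gamma$ be the class of models with $\alpha(n)\le Cn^{-\gamma}$ for all $n\ge1$. This is Farcomeni's condition; stationarity is not assumed. Let $\mathcal M_\infty$ be the class of models with independent p-values.

Define $\delta^*$ as the infimum of the $\delta\in[0,1)$ for which some method covers $PI((1-\delta)\rho,r)$ and has FDR at most $\rho$ throughout $\mathcal M_\gamma$. The method may be randomized and need not be symmetric. If there is none, put $\delta^*=1$.

**Theorem 4** *Let $\gamma\in(3,\infty]$ and $r_\gamma=r(r/m)^{1/\gamma}$. There are constants $c,K>0$, depending only on $\rho,C,\gamma$, such that:*

*(i) if $\delta=Kr_\gamma^{-1/4}\le1/2$, the randomized plug-in method has FDR at most $\rho$ throughout $\mathcal M_\gamma$;*

*(ii) if $m_1\ge Kr$, then $\delta^*\ge c\min\{1,r_\gamma^{-1/4}\}$.*

*Thus, for $m_1\ge Kr$, $\delta^*$ has order $\min\{1,r_\gamma^{-1/4}\}$. It tends to zero if and only if $r/m^{1/(1+\gamma)}\to\infty$.*

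To compare the two sections, suppose the observed p-values are independent, $r\to\infty$ and $m_1/r\to\infty$. A valid symmetric non-randomized method can only cover a level tending to 0. A valid randomized method can cover a level tending to $\rho$.

The randomized guarantee is an average over the seed, and the constants have not been optimized for practical use.

## 5. Proofs

Below, $K$ denotes a constant that may change from line to line.

### 5.1 Two lemmas

**Lemma 1** *In $\mathcal M_\gamma$, $d(k)\le K\sigma(k)$ for all $k>0$, where $\sigma(k)=k^{-1/2}(m/k)^{1/(2\gamma)}$ and $K=K(C,\gamma)$. For any independent p-values, $d(k)\le Kk^{-1/2}$ with an absolute constant.*

*Proof.* This is a standard fourth-moment argument; compare Rio (2017, Chapter 2). With independent uniform variables $\xi_i$, put
$$U_i=\Lambda(p_i-)+\xi_i\{\Lambda(p_i)-\Lambda(p_i-)\},\qquad \tilde N(w)=\#\{i:U_i\le w\}.$$
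Then $E\tilde N(w)=w$ on $[0,m]$, and $N=\tilde N\circ\Lambda$ almost surely. Adding the independent $\xi_i$ does not increase the mixing coefficients.

Let $I\subset[0,m]$ be an interval of length $h$. Put $\pi_i=P(U_i\in I)$, $Y_i=1\{U_i\in I\}-\pi_i$ and $\alpha(0)=1$. Split a product $Y_{i_1}\cdots Y_{i_4}$, with $i_1\le\dots\le i_4$, at the largest gap $g$ between consecutive indices. The covariance of the two factors is at most $4\min\{\alpha(g),\pi_{i_1}\}$ in absolute value. The product of their means vanishes unless the split is in the middle. At most $3(g+1)^2$ quadruples have given $i_1$ and $g$. Therefore

$$E\Big(\sum_iY_i\Big)^4\le K\Big(\sum_{i,g}\min\{\alpha(g),\pi_i\}\Big)^2+K\sum_{i,g}(g+1)^2\min\{\alpha(g),\pi_i\}.$$

The sums over $g$ are at most $K\pi_i^{1-1/\gamma}$ and $K\pi_i^{1-3/\gamma}$. Since $\sum\pi_i=h$, concavity gives the bound
$$K\{h^2(m/h)^{2/\gamma}+h(m/h)^{3/\gamma}\}.$$

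Let $M(k)=\sup_{w\le\min(k,m)}|\tilde N(w)-w|$. We claim $EM(k)\le Kk\sigma(k)$. Since $k\sigma(k)$ increases, we may assume $k\le m$. Since $EM(k)\le2k$, we may assume $\sigma=\sigma(k)<1$.

Divide $[0,k]$ into $2^l$ equal cells, for $0\le l\le\lceil\log_2(1/\sigma)\rceil$. The fourth moments of the centered cell counts sum to at most
$$Kk^4\{\sigma^42^{-l(1-2/\gamma)}+\sigma^62^{3l/\gamma}\}\le Kk^4\sigma^42^{-l/3}.$$
Their expected maximal absolute value is thus at most $Kk\sigma2^{-l/12}$. Sum over $l$. By monotonicity, points between those of the finest grid add at most $k\sigma$. This proves the claim.

The lemma follows from $D_k\le2\sum_{j\ge0}M(2^jk)/(2^jk)$. ∎

The second lemma attaches labels to an i.i.d. sample. It meets prescribed lower bounds on the probability of being null, while keeping the null law exact.

**Lemma 2** *Let $n=n_0+n_1\ge4$ with $1\le n_1\le n_0$, and let $\varepsilon,\kappa\in(0,1/5]$. Let $Y_1,\dots,Y_n$ be i.i.d. with law $G$, and let $0<G(A)<1$. Let $\mu$ be a probability measure, proportional to $G$ outside $A$, with $n_0\,d\mu=n\ell\,dG$ on $A$.*

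*Let $O$ be the event that more than $\kappa n_1$ of the $Y_i$ lie in $A$, and put $\omega=P(O\mid Y_1\in A)$. Let $y_i(Y)\in[0,1]$ be permutation equivariant, and assume*

$$E(y_1\mid Y_1=z)\le\ell(z),\qquad \omega/\varepsilon\le\ell(z)\le1-\omega\qquad(z\in A).$$

*Then there is a label vector $H$ with exactly $n_1$ ones such that the pairs $(Y_i,H_i)$ are exchangeable and, given $H$, each null $Y_i$ has law $\mu$. Moreover, outside $O$,*

$$P(H_i=0\mid Y)\ge\begin{cases}(1-\varepsilon)y_i,&Y_i\in A,\\ n_0/n-3\kappa,&Y_i\notin A.\end{cases}$$

*Proof.* On $O$, choose $H$ uniformly among vectors with $n_1$ ones.

Outside $O$, first label the units in $A$ independently. Unit $i$ is null with probability $c(Y_i)+\{1-c(Y_i)\}(1-\varepsilon)y_i$, for a function $c:A\to[0,1]$ to be chosen. The probability $P(H_1=0\mid Y_1=z)$ is affine in $c(z)$. At $c(z)=0$ it is at most $(1-\varepsilon)\ell(z)+\omega\le\ell(z)$. At $c(z)=1$ it is at least $1-\omega\ge\ell(z)$. Choose $c(z)$ to make it equal to $\ell(z)$.

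It remains to place some number $J$ of ones among the $n'$ units outside $A$. With $\bar a=n_1/n$, we have $|J/n'-\bar a|\le\kappa\bar a$. For $z\notin A$ define

$$e(z)=E[(J/n')1_{O^c}\mid Y_1=z],\qquad \chi=E[(1-1/n')1_{O^c}\mid Y_1\notin A]\ge1/2.$$

The oscillation of $e$ is at most $2\kappa\bar a$. Let $\bar e$ be the average of $e(Y_j)$ over these $n'$ units. The numbers
$$J/n'-\{e(Y_i)-\bar e\}/\chi$$
sum to $J$ and lie within $5\kappa\bar a$ of $\bar a$, hence in $[0,1]$. Select exactly $J$ units with these inclusion probabilities, by systematic sampling in a uniformly random order, and label them 1. The stated lower bounds follow.

Both $O$ and $n'$ depend only on which units lie in $A$. Hence, for $z\notin A$,
$$E[\{e(Y_1)-\bar e\}1_{O^c}\mid Y_1=z]=\chi\{e(z)-E[e(Y_1)\mid Y_1\notin A]\}.$$
So $P(H_1=0\mid Y_1=z)$ is constant outside $A$. Since $P(H_1=0)=n_0/n$, the law of $Y_1$ given $H_1=0$ is $\mu$.

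The construction is exchangeable and the number of ones is fixed. Therefore the law of $Y_i$ given $H=h$ is the same for all $(i,h)$ with $h_i=0$, and it equals $\mu$. ∎

### 5.2 Proof of Theorem 1

Let $L=\log(m_1/r)$ and $x_i=m_0p_i/q$. Write $n(x),v(x),\lambda(x)$ for $N,V,\Lambda$ evaluated at $qx/m_0$. Then $Ev(x)\le qx$ and $\lambda(x)\le m_1+qx$.

Fix a small $\varepsilon>0$. By Lemma 1 there is an integer $s_0=s_0(\varepsilon)$ with $d(s_0)\le\varepsilon^2$ for all independent p-values. Put $s=\max(r,s_0)$.

**Upper bound.** We may assume $q\le L^{-1/2}$, since otherwise $1-e^{-qL}=1-o(1)$. Let $\mathcal S$ be the deterministic set of integers $k\ge s$ with $\lambda(k)\ge(1-\varepsilon)k$. Its elements are at most $2m_1$.

Let $h$ interpolate $\log(1+x/s)$ linearly between the points of $\{0\}\cup\mathcal S$, and be constant afterwards. It is concave and $h(x)\le\log(1+x/s)$. With $h'$ its left derivative, put $Z=\sum_{i:H_i=0}h'(x_i)$. Then
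$$EZ\le q\log(1+2m_1/s)\le q(L+2).$$

Write $R=R_q$ and $\theta=1-2\varepsilon$, and let $S$ be the number of correct rejections. Suppose $D_s\le\varepsilon$ and $R\ge s$. Then $R\in\mathcal S$, because $n(R)=R$. Also $n(k)\ge\theta k$ for all $k\in\mathcal S$.

For $0<y\le\theta R$, let $k$ be the least element of $\mathcal S$ with $k\ge y/\theta$. Then $x_{(\lceil y\rceil)}\le k$, so $h'(x_{(\lceil y\rceil)})\ge h'(k)=h'(y/\theta)$. There are $R-S$ nulls among the $R$ smallest values. If $S\le\theta R$, it follows that

$$Z\ge\sum_{j=S+1}^Rh'(x_{(j)})\ge\int_S^{\theta R}h'(y/\theta)\,dy\ge\theta\log\frac{s+R}{s+S/\theta}.$$

The inequality between the two ends is trivial if $S>\theta R$. Thus $\Gamma\le1-\theta e^{-Z/\theta}+s/R$.

We use this when $R\ge s/\varepsilon$. When $r\le R<s/\varepsilon$, we use $\Gamma\le v(s/\varepsilon)/r$. Since $P(D_s>\varepsilon)\le\varepsilon$, Jensen's inequality gives

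$$E[\Gamma]\le1-\theta e^{-q(L+2)/\theta}+2\varepsilon+qs_0/\varepsilon=1-e^{-qL}+O(\varepsilon)+o(1).$$

This proves the upper bound in (1) for independent p-values. Rejecting everything has FDR $1-a$, so the upper bound in (2) follows too.

**Lower bound.** Let $\mathcal P$ be symmetric, non-randomized and cover $PI(q,r)$. We may assume $qL\ge\varepsilon$. Put
$$B=m_1/L^2,\qquad L'=\log(B/s),\qquad q_0=q/(1-\varepsilon).$$
Note that $L'/L\to1$.

*Step 1: target labels.* Suppose $\mathcal P$ makes $R'$ rejections with $x_i\le B$. Rank these increasingly, and give the one of rank $j$ the weight

$$y_i=(1-\varepsilon)\times\text{length of }\big((j-1,j]\cap(R'e^{-qL'},R']\big).$$

All other weights are zero, and all weights are zero if there are ties. The weights are equivariant, and almost surely
$$\sum_iy_i=(1-\varepsilon)(1-e^{-qL'})R'. \tag{3}$$

*Step 2: the observed law.* For $u\ge0$ on $(s,B]$, let $\|u\|_*=\max_{s\le x\le B}x^{-1}\int_s^xu$. Put

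$$\mathcal K=\{u\in L^2(s,B):0\le u\le1/\varepsilon,\ \|u\|_*\le1+\varepsilon-q_0\}.$$

This set is convex, and it is compact and metrizable in the weak topology.

For $u\in\mathcal K$, set $w=q_0$ on $[0,s]$ and $w=q_0+u$ on $(s,B]$. Let the $x_i$ be i.i.d., with density $w/m$ on $[0,B]$ and constant density on $(B,m_0/q]$. Beyond $B$ the slope of $\lambda$ is at most $2m_0/(4m_0-B)\le2/3$. Thus $\lambda(x)\le(1+\varepsilon)x$ for all $x$. Define

$$\psi(x)=E(y_1\mid x_1=x),\qquad \tilde u=\Big(\frac q{\psi+\varepsilon q}-q_0\Big)_+\ \text{on }(s,B],\qquad \tau=\min\Big\{1,\frac{1+\varepsilon-q_0}{\|\tilde u\|_*}\Big\}.$$

The map $u\mapsto\tau\tilde u$ sends $\mathcal K$ into itself. Suppose $u_j\to u$ weakly. The joint densities of $(x_2,\dots,x_m)$ are uniformly bounded and converge weakly, as one sees by testing on product functions. So $\psi$ converges pointwise, and $\tau\tilde u$ converges in $L^2$. The Schauder–Tychonoff theorem gives a fixed point, which we use from now on.

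At the fixed point, $q_0\le w\le\max\{q_0,q/(\psi+\varepsilon q)\}$. Since $\psi\le1-\varepsilon$, the function $\ell=q/w$ satisfies
$$\psi\le\ell,\qquad\varepsilon q\le\ell\le1-\varepsilon\qquad\text{on }[0,B]. \tag{4}$$

*Step 3: $P(R'>0)\ge1-5\varepsilon$.* If $\tau<1$, then $\lambda(x)=(1+\varepsilon)x$ for some $x\in[s,B]$. When $D_s\le\varepsilon/2$ we have $n(x)\ge x\ge r$, so covering forces $R'>0$. This event has probability at least $1-2\varepsilon$.

If $\tau=1$, then $w\psi\ge q(1-\varepsilon w)$ on $(s,B]$. Integration by parts gives $\int_s^Bw(x)\,dx/x\le(1+\varepsilon)(L'+1)$. Hence

$$E\sum_{i:\,s<x_i\le B}\frac{y_i}{x_i}=\int_s^Bw(x)\psi(x)\frac{dx}x\ge(1-3\varepsilon)qL'.$$

On the other hand, a rejection of rank $j$ with $x_i>s$ satisfies $j\le n(x_i)\le(1+\varepsilon)(1+D_s)x_i$. The sum of the weights divided by their ranks is at most $\int_{R'e^{-qL'}}^{R'}dy/y=qL'$ when $R'>0$. So the same expectation is at most
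$$(1+\varepsilon)qL'\{P(R'>0)+\varepsilon^2\}.$$
Comparing the two bounds proves the claim.

*Step 4: the labels.* Apply Lemma 2 with $(n_0,n_1)=(m_0,m_1)$, $A=[0,B]$, $\kappa=\varepsilon$, and $\mu$ uniform on $[0,m_0/q]$. For large $L$, Markov's inequality gives
$$P(O)\le\omega\le\frac{1+2B}{\varepsilon m_1}\le\frac3{\varepsilon L^2}\le\varepsilon^2q.$$
Together with (4), this verifies the hypotheses. We obtain a model with i.i.d. p-values.

Let $R$ be the total number of rejections. By (3), outside $O$ and on $\{R'>0\}$,

$$E(\Gamma\mid p)\ge(1-e^{-qL'})\frac{R'}R+(1-a)\Big(1-\frac{R'}R\Big)-3\varepsilon. \tag{5}$$

Since $e^{-qL'}-e^{-qL}\to0$ uniformly in $q$, Step 3 gives the lower bound in (2), up to $O(\varepsilon)$.

Finally let $\mathcal P=PI(q,r)$. When $D_s\le\varepsilon/2$, we have $|n(x)-\lambda(x)|\le\varepsilon x$ for all $x\ge s$. If $R\le B$, then $R'=R$. If $R>B$, then
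$$R=n(R)\le B+\tfrac23(R-B)+2\varepsilon R,$$
so $R-B\le6\varepsilon R$ and $R-R'=n(R)-n(B)\le6\varepsilon R$. Now (5) gives the lower bound in (1), up to $O(\varepsilon)$. Let $\varepsilon\to0$. ∎

### 5.3 Proof of Theorem 2

Put $c=(1-a)/\rho\ge2$, and let $z$ be a large constant depending on $\rho$. Divide the positive integers into consecutive groups $J_n$ of size $n$. At stage $n$ we choose points $t_j$, $j\in J_n$, and then a sample size $M_n>M_{n-1}$, with $M_0=0$. For $j\in J_n$ write $k_j=cM_nt_j$ and $\eta_j=z/\sqrt{k_j}$. We require

$$t_1\le a/c,\qquad t_j\le t_{j-1}/(4n^2)\ \ (j\ge2),\qquad\eta_j\le1/8,\qquad k_j\ge n^2M_{n-1}.$$

*The observed law.* Define a continuous distribution function by $G(t_j)=(1-\eta_j)ct_j$. Give it slope $1-a$ on each $[t_{j+1},t_j/2]$, and make it linear on each $[t_j/2,t_j]$ and on $[t_1,1]$.

We have $G(t_j/2)\le5ct_j/16$. It follows that the density $g$ satisfies $1-a\le g\le2c$, and that, with $t_0=\infty$,

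$$ct-G(t)\ge c\eta_jt_j+\tfrac c8|t-t_j|\ge c\eta_jt\qquad\text{for }t_j/2\le t<t_{j-1}/2. \tag{6}$$

Let the $p_i$ be i.i.d. with law $G$, and put $F(t)=\{G(t)-(1-a)t\}/a$. At stage $n$, the quantities $N$, $\Lambda$ and the plug-in threshold $T$ refer to the first $M_n$ p-values.

*The threshold.* For fixed $t_j$, $j\in J_n$, the variables $\{N(t_j)-\Lambda(t_j)\}/\sqrt{k_j}$ have a joint normal limit as $M_n\to\infty$. Its covariance is arbitrarily close to the identity if the $t_j$ and their successive ratios are small. We can therefore arrange that

$$P\{N(t_j)\ge k_j\text{ for some }j\in J_n\}\ge1-\Phi(z)^n-1/n,$$

where $\Phi$ is the standard normal distribution function.

Let $0<\varepsilon_n\le1/16$ be smaller than every $\eta_j$ of the earlier stages. Lemma 1 is uniform in $G$. So, for $M_n$ large enough, with probability at least $1-1/n$,
$$|N(t)-\Lambda(t)|\le\varepsilon_ncM_nt\qquad\text{for all }t\ge\min_{j\in J_n}t_j.$$
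On these two events, $T\ge\min_{j\in J_n}t_j$ and $cT-G(T)\le\varepsilon_ncT$. By (6), one of the events $E_j=\{t_j/2\le T\le2t_j\}$, $j\in J_n$, then occurs. Their union thus has probability tending to 1.

Each $E_j$ separately is unlikely. By (6), it implies $\sup_{t\le2t_j}|N(t)-\Lambda(t)|\ge z\sqrt{k_j}$. This supremum has mean at most $K\sqrt{k_j}$ by Lemma 1, and changing one p-value changes it by at most 1. For large $z$,
$$P(E_j\mid p_i)\le K/z\le\rho/2\le(1-a)/g(p_i). \tag{7}$$

*The labels.* For $M_{n-1}<i\le M_n$, set $H_i=0$ if $p_i\in(t_j/2,t_j]$ and $E_j$ occurs, for some $j\in J_n$. Otherwise use an independent coin, with bias depending on $p_i$, chosen so that $P(H_i=0\mid p_i)=(1-a)/g(p_i)$. This is possible by (7), and it gives the required law of $(p_i,H_i)$.

The labels can be coupled to agree with i.i.d. Bernoulli$(a)$ labels unless $p_i\le\max_{j\in J_n}t_j$. This bound tends to zero, so the frequency of ones tends to $a$ almost surely.

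Let $n\ge2$. On $E_j$ there are at least $k_j/2$ rejections. All are null, except possibly those with $i\le M_{n-1}$ or $p_i\le t_{j+1}$. Indeed, the others are either forced to be null or lie where $g=1-a$. On the union of the $E_j$, therefore,
$$1-\Gamma\le2\sum_{j\in J_n}\frac{M_{n-1}+N(t_{j+1})}{k_j}.$$
The right side has expectation $O(1/n)$. ∎

### 5.4 Proof of Theorem 3

Define the deterministic quantities
$$\bar T_q=\max\{t:\Lambda(t)\ge m_0t/q\},\qquad\bar R_q=m_0\bar T_q/q.$$
Suppose $R_q,\bar R_q>0$. The plug-in method makes at least $\min\{R_q,N(\bar T_q)\}-V(\bar T_q)$ correct rejections. Dividing by $\max(R_q,\bar R_q)$, we obtain

$$\Gamma\le\frac{V(\bar T_q)}{\bar R_q}+1-\frac{\min\{R_q,N(\bar T_q)\}}{\max(R_q,\bar R_q)}\le\frac{V(\bar T_q)}{\bar R_q}+\Big|\log\frac{T_q}{\bar T_q}\Big|+\Big(1-\frac{N(\bar T_q)}{\bar R_q}\Big)_+. \tag{8}$$

Only the first term involves the labels, and its expectation is at most $q$.

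Let $A_t$ be the event that exactly one of $T_Q,\bar T_Q$ is at least $t$. On $A_t$, the variable $\rho/Q\in[1,2]$ lies between

$$\sup_{s\ge t}\min\Big\{2,\frac{\rho N(s)}{m_0s}\Big\}\quad\text{and}\quad\sup_{s\ge t}\min\Big\{2,\frac{\rho\Lambda(s)}{m_0s}\Big\}.$$

For $x,y\ge0$, the bound $|x-y|\le D\max(1,y)$ implies $|\min(x,2)-\min(y,2)|\le2D$. So the two suprema differ by at most $2D_{m_0t/\rho}$. The variable $\rho/Q$ is independent of $p$ and has density at most $1/\delta$. Hence
$$P(A_t)\le2d(m_0t/\rho)/\delta. \tag{9}$$

Put $t_0=\rho r/(2m_0)$. If the method rejects anything, then $T_Q\ge t_0$. In that case either $A_{t_0}$ occurs or $\bar T_Q\ge t_0$.

When both thresholds are at least $t_0$, the logarithmic term in (8) is at most $\int_{t_0}^\infty1_{A_t}\,dt/t$. The last term is at most $D_{r/2}$, because $\Lambda(\bar T_Q)\ge\bar R_Q\ge r/2$. Consequently

$$E[\Gamma]\le E[Q]+P(A_{t_0})+\int_{t_0}^\infty P(A_t)\frac{dt}t+d(r/2).$$

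Now apply (9). ∎

### 5.5 Proof of Theorem 4

Theorem 3 and Lemma 1 give $E[\Gamma]\le\rho-\rho\delta/2+Kr_\gamma^{-1/2}/\delta$. This proves (i).

For (ii), let a method cover $PI(q,r)$, with $q=(1-\delta)\rho$, and have FDR at most $\rho$ on $\mathcal M_\gamma$. Let $\nu_0$ be a large integer, chosen last. We may replace $r$ by $\max(r,\nu_0)$, since this weakens the covering requirement. Taking $K$ large in the statement, we still have $m_1\ge200r$.

Set $b=1$ if $\gamma=\infty$, and otherwise
$$b=\max\big\{1,\ \min\big(\lfloor(Cm/(18r))^{1/\gamma}\rfloor,\lfloor r/\nu_0\rfloor\big)\big\}.$$
Then $\nu=r/b$ satisfies $\nu_0\le\nu\le K\max(1,r_\gamma)$. It suffices to prove $\delta\ge c\nu^{-1/4}$.

Put $\varepsilon=\nu^{-1/3}$ and $\eta=\delta+\varepsilon$. From here on, constants depend only on $\rho$. We may assume that $\eta$ is below a small constant, since otherwise $\delta$ is bounded below. In particular $q\ge\rho/2$.

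*Step 1: a family of observed laws.* Let $n_j=\lfloor m_j/b\rfloor$ for $j=0,1$. Form $n=n_0+n_1$ consecutive blocks of length $b$. The fewer than $2b$ remaining indices receive independent uniform p-values, and fixed labels completing the totals $m_0,m_1$.

With $t=qr/m_0$, let $I_1=[0,t]$, $I_2=(t,2t]$ and $I_3=(2t,1]$. Each block independently receives type $j$ with probability $w_j/n$, where
$$w_1=(1+\varepsilon)\nu,\qquad w_2=\theta\nu,\qquad w_3=n-w_1-w_2,\qquad\theta\in[3/4,1].$$
Given the types, the p-values are independent, and uniform on $I_j$ in blocks of type $j$. Call this law $P_\theta$.

We have $\alpha(l)=0$ for $l\ge b$. For $l<b$, past and future share at most one block. Replacing it by a block of type 3 makes them independent, and this changes the sample with probability at most $3\nu/n\le6r/m$. Thus $\alpha(l)\le18r/m\le Cl^{-\gamma}$.

Let $B_j$ count the blocks of type $j$. Let $S_j$ be the conditional expectation, given $(B_1,B_2)$, of the share of the rejections that lies in blocks of type $j$. As a function of the counts, $S_j$ does not depend on $\theta$.

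By Chebyshev's inequality, the event $\mathcal E=\{|B_j-w_j|\le\varepsilon\nu/2,\ j=1,2\}$ has probability $1-O(\varepsilon)$. On $\mathcal E$ we have $N(t)\ge r$, so there are at least $r$ rejections and
$$S_1+S_2+S_3\ge1-2/\nu. \tag{10}$$
If also $\theta=1$, then $N(2t)\ge2r$. All blocks of types 1 and 2 are then rejected, and
$$S_2=\{1/2+O(\varepsilon)\}(S_1+S_2). \tag{11}$$

*Step 2: the labels.* Let $\xi$ be a function of the counts with $|\xi|\le1/2$, $E_\theta\xi=0$ and $E_\theta[\xi S_2]\ge0$. Apply Lemma 2 to the types, with $A=\{1,2\}$, $\mu(j)=|I_j|$ and $\kappa=1/30$. Here $\ell(j)=n_0t/w_j$, so
$$\ell(1)=q+O(\varepsilon),\qquad\ell(2)=q/\theta+O(\varepsilon).$$

Take $y_i=\ell(1)$ for type 1, $y_i=(1-\varepsilon)(1+\xi)\ell(2)$ for type 2, and $y_i=0$ for type 3. The condition on $y_1$ holds because
$$E_\theta(\xi\mid Y_1=2)=E_\theta[\xi(B_2-w_2)]/w_2\le w_2^{-1/2}\le\varepsilon.$$
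Since $\kappa n_1\ge6\nu$, Chebyshev's inequality gives $\omega\le1/\nu=\varepsilon^3$. The condition on $\omega$ therefore holds for large $\nu_0$.

Give each index the label of its block, drawing the labels independently of $p$ given the types. This is a model in $\mathcal M_\gamma$. By Lemma 2,

$$\rho\ge E[\Gamma]\ge E_\theta\Big[qS_1+\frac q\theta(1+\xi)S_2+\frac25S_3\Big]-O(\varepsilon).$$

Using (10) and $\rho/2\le q\le1/4$, we obtain, for a constant $K_1\ge1$,

$$(1-\theta)E_\theta S_2+E_\theta[\xi S_2]+E_\theta S_3\le K_1\eta. \tag{12}$$

*Step 3: the method must react to noise.* Put $f(\theta)=E_\theta S_2$ and first take $\xi=0$. By (10)–(12), for small $\eta$,
$$f(1)\ge3/8,\qquad f(1-8K_1\eta)\le1/8.$$
Divide $[1-8K_1\eta,1]$ into $M=\lceil16K_1\eta\sqrt\nu\rceil$ equal steps. Some adjacent points $\theta,\theta'$ satisfy $|f(\theta)-f(\theta')|\ge1/(4M)$.

Bounding the Kullback–Leibler divergence of each block by its chi-square divergence,
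$$KL(P_{\theta'},P_\theta)\le\nu^2(\theta-\theta')^2(1/w_2+1/w_3)\le1/2.$$
By Pinsker's inequality, the two laws have a common part of mass at least $1/2$. Integrating the triangle inequality over it gives
$$E_\theta|S_2-f(\theta)|+E_{\theta'}|S_2-f(\theta')|\ge1/(8M).$$

One of the two terms, say the first, is at least $1/(16M)$. Let $\zeta$ be the sign of $S_2-f(\theta)$, and take $\xi=(\zeta-E_\theta\zeta)/4$. Then $E_\theta[\xi S_2]\ge1/(64M)$.

By (12), $1/(64M)\le K_1\eta$, so $\eta\ge c\nu^{-1/4}$. Since $\varepsilon=\nu^{-1/3}$, it follows that $\delta\ge(c/2)\nu^{-1/4}$ when $\nu_0$ is large. ∎

## References

Benjamini Y. and Hochberg Y. (1995) Controlling the false discovery rate: A practical and powerful approach to multiple testing, *Journal of the Royal Statistical Society B*, 57, 289–300.

Benjamini Y. and Yekutieli D. (2001) The control of the false discovery rate in multiple testing under dependency, *Annals of Statistics*, 29, 1165–1188.

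Chase Z., Moran S. and Yehudayoff A. (2023) Stability and replicability in learning, *Proceedings of FOCS 2023*.

Chi Z. (2007) On the performance of FDR control: Constraints and a partial solution, *Annals of Statistics*, 35, 1409–1431.

Dobriban E. (2026) The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests, arXiv:2607.12208.

Farcomeni A. (n.d.) Asymptotic control of the False Discovery Rate under dependence, Università "La Sapienza", Roma (joint work with L. Wasserman and C. Genovese).

Farcomeni A. (2007) Some results on the control of the false discovery rate under dependence, *Scandinavian Journal of Statistics*, 34, 275–297.

Genovese C. and Wasserman L. (2004) A stochastic process approach to false discovery control, *Annals of Statistics*, 32, 1035–1061.

Gontscharuk V. and Finner H. (2013) Asymptotic FDR control under weak dependence: A counterexample, *Statistics and Probability Letters*, 83, 1888–1893.

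Guo W. and Rao M.B. (2008) On control of the false discovery rate under no assumption of dependency, *Journal of Statistical Planning and Inference*, 138, 3176–3188.

Impagliazzo R., Lei R., Pitassi T. and Sorrell J. (2022) Reproducibility in learning, *Proceedings of STOC 2022*.

Lei L. (2026) How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR?, arXiv:2607.14812.

Rio E. (2017) *Asymptotic Theory of Weakly Dependent Random Processes*, Springer.

Storey J.D., Taylor J. and Siegmund D. (2004) Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach, *Journal of the Royal Statistical Society B*, 66, 187–205.

Su W.J. (2018) The FDR-linking theorem, arXiv:1812.08965.

Sun L. (2026) Why the Benjamini–Hochberg procedure tolerates correlated noise and when it does not, arXiv:2611.35461.

Wu W.B. (2008) On false discovery control under dependence, *Annals of Statistics*, 36, 364–380.

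Xu Z. and Ramdas A. (2023) More powerful multiple testing under dependence via randomization, arXiv:2305.11126.
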